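# Difference-in-Differences using Double Negative Controls under Long-Range Network Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Limit theory for causal effects on a single network usually requires dependence to decay faster than neighborhoods grow. We show that the doubly robust difference-in-differences estimator with double negative controls needs much less. Its score is the product of a treatment-side and an outcome-side residual, plus a remainder due to effect heterogeneity and misspecified exposure. We prove root-$n$ asymptotic normality when the two residuals satisfy approximate neighborhood interference with no rate, together with a Lindeberg-type condition on their covariance matrices. Weak dependence is required only of the remainder. The covariance condition is the weakest possible. If the two sides decay with exponents $\alpha$ and $\beta$ in neighborhood size, it holds whenever $\alpha+\beta>1$, so both sides may be long-range dependent. The estimator attains the minimax rate, which is slower than $n^{-1/2}$ when $\alpha+\beta<1$.

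## 1 Introduction

Many policies are evaluated from one observed network of firms, households or regions. In such data a treatment can spill over to other units, and the units that adopt it often differ from the rest in ways that are not recorded.

Interference is commonly handled with an exposure mapping, which may be misspecified (Leung, 2022; Sävje, 2024). Unmeasured confounding can be handled with double negative controls (Miao et al., 2018; Cui et al., 2024; Egami and Tchetgen Tchetgen, 2024). Zhang, Fu and Wang (2026), henceforth ZFW, combine the two in a doubly robust difference-in-differences (DID) estimator with bridge functions fitted by graph neural networks (GNNs). Their main inferential result, Theorem 4, states asymptotic normality under approximate neighborhood interference (ANI).

That theorem rests on the central limit theorem of Kojevnikov et al. (2021), which needs dependence to decay fast enough to offset the growth of neighborhoods. The same requirement appears in Leung and Loupos (2022) and in later work such as Sato and Sugasawa (2026) and Yap (2026). It fails when trends, treatments or proxies respond to shocks whose reach fades slowly.

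Two other literatures suggest that less is needed. In linear regression, the errors may be almost arbitrarily dependent if the regressor is randomized across units or clusters (Barrios et al., 2012; Chetverikov et al., 2023; Zhang, Ding, Zhou and Wang, 2024). The preprint *Two Routes to Validity* (2026) studies standard errors that are valid when either the errors or the regressor have the assumed dependence structure. For stationary time series, long memory in two factors can be accommodated under a linear-process structure (Giraitis and Surgailis, 1990; Robinson and Hidalgo, 1997), and Fourier transforms are asymptotically normal at almost every frequency without a dependence rate (Peligrad and Wu, 2010).

Our contribution is a limit theorem in which **neither side needs a decay rate**, independence across units, linearity or stationarity (Theorem 1). We know of no earlier result of this kind. It replaces the rate conditions of ZFW by a condition on two covariance matrices, and restricts the range of dependence only for a remainder that does not involve untreated trends or the negative control outcome. It also allows unbounded outcomes, does not assume completeness, and corrects the asymptotic variance.

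We then show that the result is sharp in two senses. No weaker condition on the covariance matrices guarantees normality (Theorem 3). Under power-law decay the two exponents add, and no estimator converges faster than the doubly robust one (Theorem 4).

Section 2 gives the model and the structure of the score. Section 3 treats estimation and inference, Section 4 optimality, and Section 5 concludes. Proofs and lemmas are in Appendices A and B.

## 2 Setup and Identification

### 2.1 Setup

Units $1,\dots,n$ are linked by an undirected network $\mathbf A$ with path distance $\ell$. Let
$$N(i,s)=\{j:\ell(i,j)\le s\},\qquad V_n(s)=\max_i|N(i,s)|.$$
Unit $i$ has covariates $X_i$, an unmeasured confounder $U_i$, a binary treatment $D_i$, a negative control outcome $W_i$ and a negative control exposure $Z_i$. Its potential outcomes are $Y_{it}(\mathbf d)$ for $t=0,1$. Write $\Delta Y_i(\mathbf d)=Y_{i1}(\mathbf d)-Y_{i0}(\mathbf d)$ and $\Delta Y_i=\Delta Y_i(\mathbf D)$.

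All probabilities are conditional on $(\mathbf U,\mathbf X,\mathbf A)$, and limits are taken along a sequence of values of this triple. Dependence among the confounders is therefore unrestricted. We describe the remaining randomness by unit-level shocks, in the manner of Leung and Loupos (2022).

**Assumption 2.1 (Shocks).** The treatments, potential outcomes and negative controls are functions of $2n$ independent random elements $\boldsymbol\nu=(\nu_1,\dots,\nu_n)$ and $\boldsymbol\varepsilon=(\varepsilon_1,\dots,\varepsilon_n)$.

Each variable may depend on the shocks of every unit. Fix an exposure mapping $G_i=G(i,\mathbf D_{-i},\mathbf A)$ and a level $g$. Put $I_{id}=\mathbf 1\{G_i=g,D_i=d\}$ and suppose $EI_{id}>0$. Let $p_i=EI_{i1}$, $\bar p=n^{-1}\sum_ip_i$, and
$$\tau_i=E[Y_{i1}(1,\mathbf D_{-i})-Y_{i1}(0,\mathbf D_{-i})\mid I_{i1}=1].$$
The average direct effect on the treated, and its version for the units actually treated, are
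$$\tau_{ADT}=\frac{\sum_ip_i\tau_i}{\sum_ip_i},\qquad \tau^*_{ADT}=\frac{\sum_iI_{i1}\tau_i}{\sum_iI_{i1}}.$$
ZFW take the $p_i$ equal. We let $\tau$ denote either target. Thus $\tau=\sum_iI_{i1}t_i/\sum_iI_{i1}$, with $t_i=\tau_{ADT}$ for the first target and $t_i=\tau_i$ for the second.

### 2.2 Identification with double negative controls

The next assumption collects, unit by unit, what we use of Assumptions 2.1–2.4 and 2.6 of ZFW.

**Assumption 2.2 (Latent parallel trends and bridge functions).** For every $i$:

(a) $Y_{i0}(\mathbf d)$ does not depend on $\mathbf d$, and $E[\Delta Y_i(0,\mathbf D_{-i})\mid I_{id}=1]$ is the same for $d=0,1$.

(b) $W_i\perp D_i$ given $G_i=g$. Also $Z_i\perp\Delta Y_i$ and $Z_i\perp W_i$ given $I_{i0}=1$.

(c) There are $h_i=h(W_i,i,\mathbf X,\mathbf A)$ and $q_i=q(Z_i,i,\mathbf X,\mathbf A)$ with $E[\Delta Y_i-h_i\mid I_{i0}=1]=0$ and $E[q_iI_{i0}]=p_i$.

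The bridges need not be unique. Define
$$a_i=I_{i1}-q_iI_{i0},\qquad y_i=\Delta Y_i-h_i,\qquad \psi_i=a_iy_i-I_{i1}t_i.$$
We assume throughout that $q_i$, $h_i$, $\Delta Y_i(\mathbf d)$ and the score $\psi_i$ are square integrable.

### 2.3 Structure of the doubly robust score

**Definition 1 (Splitting).** A splitting of the score is a representation
$$\psi_i=u_i^\top v_i+\rho_i,$$
where $u_i\in\mathbb R^2$ is a centered square-integrable function of $\boldsymbol\nu$, and $v_i\in\mathbb R^2$ is such a function of $\boldsymbol\varepsilon$.

The *trivial splitting* $u=v=0$ always exists. A more useful one exists when the negative control restrictions hold jointly across units.

**Assumption 2.3 (Joint negative controls).** $(\mathbf D,\mathbf Z)$ is a function of $\boldsymbol\nu$, and $(\Delta Y_i(\cdot),W_i)_{i\le n}$ is a function of $\boldsymbol\varepsilon$.

This says that every common cause of the two sides is in $(\mathbf U,\mathbf X,\mathbf A)$. It restricts neither interference nor dependence within a side. Following Sävje (2024), define expected potential outcomes and specification errors by
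$$\bar Y_{id}=E[\Delta Y_i\mid I_{id}=1,\boldsymbol\varepsilon],\qquad r_i=\sum_{d=0,1}I_{id}(\Delta Y_i-\bar Y_{id}).$$
If the exposure mapping is correctly specified, then $r_i=0$.

**Proposition 1.** Under Assumption 2.2, $E[a_iy_i]=p_i\tau_i$, so $\sum_iE\psi_i=0$. If Assumptions 2.1 and 2.3 also hold, then
$$u_i=\begin{pmatrix}I_{i1}-p_i\\ p_i-q_iI_{i0}\end{pmatrix},\qquad v_i=\begin{pmatrix}\bar Y_{i1}-h_i-\tau_i\\ \bar Y_{i0}-h_i\end{pmatrix},$$
$$\rho_i=p_i(\bar Y_{i1}-\bar Y_{i0}-\tau_i)+I_{i1}(\tau_i-t_i)+a_ir_i\tag{1}$$
is a splitting. We call it the *canonical splitting*.

The first statement is the identification result of ZFW. The second extends a decomposition that Chetverikov et al. (2023) use for an i.i.d. regressor. The untreated trend $\Delta Y_i(\mathbf 0)$ cancels from (1), and $W_i$ does not appear there. The proof is in Appendix A.1.

## 3 Estimation and Inference

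For an array $x=(x_i)_{i\le n}$, write $\|x\|_n^2=n^{-1}\sum_i|x_i|^2$. Stack the $u_i$ and $v_i$ into $u,v\in\mathbb R^{2n}$. Let $\Sigma_u$ and $\Sigma_v$ be their covariance matrices, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and $\mu_1\ge\mu_2\ge\cdots$.

### 3.1 Doubly robust difference-in-differences estimators

Given fitted bridges, the estimator of ZFW is
$$\hat\tau=\frac{\sum_i\hat a_i\hat y_i}{\sum_iI_{i1}},\qquad \hat a_i=I_{i1}-\hat q_iI_{i0},\quad \hat y_i=\Delta Y_i-\hat h_i.$$

We allow any learner under high-level conditions. We also give explicit conditions for the following generalized method of moments (GMM) fit. Let $f(i,\mathbf X,\mathbf A)$ be a node embedding, for example from a GNN whose weights depend only on $(\mathbf X,\mathbf A)$. Take $k=k_n$ features $\phi_i$ of $W_i$ and the embedding, and $k$ features $\chi_i$ of $Z_i$ and the embedding. Choose $\hat h_i$ linear in $\phi_i$ and $\hat q_i$ linear in $\chi_i$ to solve
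$$\sum_iI_{i0}\chi_i\hat y_i=0,\qquad \sum_i\phi_i\hat a_i=0.\tag{2}$$
No sample splitting is used.

Let $\mathcal H,\mathcal Q\subset\mathbb R^n$ be the column spaces of the matrices with rows $\phi_i^\top$ and $I_{i0}\chi_i^\top$. With $\Pi$ denoting orthogonal projection, define:

- the smallest canonical correlation $\kappa_n=\min\{|\Pi_{\mathcal Q}x|:x\in\mathcal H,|x|=1\}$, set to zero if either space has dimension below $k$;
- the approximation errors $d_h=h-\Pi_{\mathcal H}h$ and $d_q=I_0q-\Pi_{\mathcal Q}(I_0q)$, where $I_0q=(I_{i0}q_i)_i$;
- the projections $\Pi_h$ onto $\mathrm{span}(\mathcal H,h)$ and $\Pi_q$ onto $\mathrm{span}(\mathcal Q,I_0q)$.

Finally, put
$$\omega_u=\Big(\frac1n\sum_{j\le k+1}\lambda_j\Big)^{1/2}+\|d_q\|_n,\qquad \omega_v=\Big(\frac1n\sum_{j\le k+1}\mu_j\Big)^{1/2}+\|d_h\|_n+\|\Pi_qr\|_n.$$

**Assumption 3.1 (First step).** One of the following holds.

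(a) The sums $\sum_iI_{i0}(\hat q_i-q_i)(\hat h_i-h_i)$, $\sum_ia_i(\hat h_i-h_i)$ and $\sum_iI_{i0}(\hat q_i-q_i)y_i$ are $o_P(\sqrt n)$.

(b) The bridges are fitted by (2), Assumption 2.3 holds, the splitting is canonical, and $\omega_u\omega_v/\kappa_n=o_P(n^{-1/2})$.

### 3.2 Inference

Let $\sigma_n^2=\mathrm{Var}(n^{-1/2}\sum_i\psi_i)$. Call a nonnegative array *uniformly integrable* if
$$\lim_{L\to\infty}\limsup_n n^{-1}\sum_iE[x_i\mathbf 1\{x_i>L\}]=0.$$

**Assumption 3.2 (Moments and overlap).** (a) The degrees, $(|u_i|^2)$ and $(|v_i|^2)$ are uniformly integrable. (b) $\liminf\bar p>0$ and $\liminf\sigma_n>0$.

Write $x_i^{(s)}$ for the conditional expectation of $x_i$ given the shocks of the units in $N(i,s)$. An array *satisfies ANI* if
$$\lim_{s\to\infty}\limsup_nE\|x-x^{(s)}\|_n^2=0.$$

**Assumption 3.3 (ANI without a rate).** The arrays $(I_{i1})$, $u$ and $v$ satisfy ANI.

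The convergence may be arbitrarily slow, however fast neighborhoods grow. For a covariance matrix $\Sigma$, let $\Sigma^M$ be the matrix obtained by setting the eigenvalues above $M$ to zero.

**Assumption 3.4 (Spectral Lindeberg condition).** $\lim_{M\to\infty}\limsup_n\mathcal L_n(M)=0$, where
$$\mathcal L_n(M)=n^{-1}\{\mathrm{tr}(\Sigma_u\Sigma_v)-\mathrm{tr}(\Sigma_u^M\Sigma_v^M)\}.$$

Since $\mathrm{Var}(u^\top v)=\mathrm{tr}(\Sigma_u\Sigma_v)$, this asks that very large eigenvalues contribute little variance.

**Definition 2 (Local array).** An array $x$ is *local* if there are a constant $m$, not depending on $n$, and nonrandom sets of units $S_i$ such that $|x_i|\le m$, $x_i$ is a function of the shocks of $S_i$, $|S_i|\le m$, and each unit lies in at most $m$ of the $S_i$.

**Assumption 3.5 (Remainder).** For each $\eta>0$ there is a local array $\rho^\circ$ with $\limsup_nn^{-1}\mathrm{Var}\sum_i(\rho_i-\rho_i^\circ)\le\eta^2$.

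**Theorem 1.** Suppose Assumptions 2.1 and 2.2 hold, and Assumptions 3.1–3.5 hold for some splitting. Then $\sigma_n=O(1)$ and
$$\frac{\sqrt n\,\bar p\,(\hat\tau-\tau)}{\sigma_n}\xrightarrow{d}\mathcal N(0,1).$$

The proof is in Appendix A.2. Its key step is to remove the large eigenvalues before localizing. Once one side has a bounded covariance matrix, any small mean-square perturbation of the other side is harmless, so no rate is needed.

We next give sufficient conditions for Assumptions 3.4 and 3.5. An array has *decay exponent* $\alpha$, with constant $K$, if for all $i$, $s$ and $n$,
$$E|x_i|^2\le K,\qquad E|x_i-x_i^{(s)}|^2\le K\,V_n(s)^{-\alpha}.$$
For $\alpha<1$ this allows long-range dependence. For instance, with standard normal shocks the mean of $x_i=\nu_i+n^{-\alpha/2}\nu_1$ converges only at rate $n^{-\alpha/2}$.

**Proposition 2.** Let Assumptions 3.2(a) and 3.3 hold. The condition
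$$\lim_{\eta\downarrow0}\limsup_n\frac1n\sum_{j\le\eta n}\lambda_j\mu_j=0\tag{3}$$
implies Assumption 3.4 and $\lambda_1\mu_1=o(n)$. It holds in each of the following cases.

(a) $\lambda_1=O(1)$ or $\mu_1=O(1)$.

(b) The networks are connected with bounded degrees, and $u$ and $v$ have decay exponents $\alpha,\beta\in(0,1)$ with $\alpha+\beta>1$.

Let $M_n^\partial(s,2)=n^{-1}\sum_i|\{j:\ell(i,j)=s\}|^2$. Let $\vartheta_{n,s}=\max_iE|\rho_i-\rho_i^{(s)}|$ for $s\ge0$, and $\vartheta_{n,-1}=1$.

**Proposition 3.** Let the degrees be uniformly integrable. Assumption 3.5 holds in each of the following cases.

(a) The $\rho_i$ are uniformly bounded, each depends only on shocks in its own connected component, $\sup_n\vartheta_{n,s}\to0$, and for some $c\in(0,1)$,
$$\limsup_n\sum_{s=0}^{n-1}M_n^\partial(s,2)^{1/2}\,\vartheta_{n,\lfloor(s-1)/2\rfloor}^{\,1-c}<\infty.\tag{4}$$

(b) The splitting is canonical, and the degrees and the $q_i$ are bounded. For a fixed $K_0$, $(D_i,Z_i)$ depends only on the shocks in $N(i,K_0)$, and $G_i$ only on the treatments there. Finally, $Y_{i1}(\mathbf d)-Y_{i1}(\mathbf 0)=\sum_jw_{ij}d_j$ for bounded nonrandom weights with
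$$\lim_{s\to\infty}\limsup_nn^{-1}\sum_{\ell(i,j)>s}w_{ij}^2=0.$$

Case (b) imposes no rate on interference and allows a misspecified exposure mapping. It includes every stable linear-in-means model on a network of bounded degree. Propositions 2 and 3 are proved in Appendices A.3 and A.4.

**Corollary 1.** Let Assumptions 2.1–2.3, 3.2 and 3.3 hold for the canonical splitting. Suppose the exposure mapping is correct and $\bar Y_{i1}-\bar Y_{i0}$ is a function of $(\mathbf U,\mathbf X,\mathbf A)$. Suppose also that the bridges are linear in a fixed number of features, are fitted by (2), and $1/\kappa_n=O_P(1)$. In either case of Proposition 2, the conclusion of Theorem 1 holds for $\tau^*_{ADT}$.

For example, $\alpha=\beta=0.6$ is allowed. Sample means on each side may then converge at rate $n^{-0.3}$, while $\hat\tau$ is root-$n$ normal.

**Remark 1 (Comparison with Theorem 4 of ZFW).** Up to the rounding of the radius, (4) is the third condition in their Assumption 3.6(b), here imposed on the remainder. With the trivial splitting, Theorem 1 gives their normality statement without their other two rate conditions and without their Assumptions 3.4(c) and 3.6(a). That case does not use Assumption 2.3. It also remains valid conditionally on $\mathbf A$ alone if $\mathbf U$ and $\mathbf X$ are generated by the shocks. The canonical splitting goes further and removes the rate from $u$ and $v$ altogether.

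Three features of our formulation repair points in theirs.

1. They assume that distant treatments are uncorrelated, but their proof uses independence. Assumption 2.1 makes the source of independence explicit.
2. Their variance omits the term $-I_{i1}t_i$, which comes from estimating the denominator. With i.i.d. units, known bridges and $\Delta Y_i=\tau D_i+e_i$ for independent centered noise $e_i$, it is too large by $\tau^2(1-\bar p)/\bar p$.
3. They do not list the third sum in Assumption 3.1(a), but it is needed. The interpolating fit $\hat h=h$, $\hat q_i=q_i+n^{-1/4}\,\mathrm{sign}(y_i)$ meets their rate conditions and shifts $\hat\tau$ by order $n^{-1/4}$.

**Remark 2 (The remainder needs a condition).** Let the $D_i$ be fair coins, let $G$ be constant, and let $\Delta Y_i=e_i+n^{-1/4}\prod_{j\ne i}(2D_j-1)$ with i.i.d. centered noise $e_i$. Take $h=0$ and $q=1$. Every array satisfies ANI, yet $\sum_i\rho_i=\pm n^{3/4}$.

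To estimate the variance, take $\tau=\tau_{ADT}$ and put $\hat\psi_i=\hat a_i\hat y_i-I_{i1}\hat\tau$. The network HAC estimator and its heterogeneity bias are
$$\hat\sigma_n^2(b)=\frac1n\sum_{\ell(i,j)\le b}\hat\psi_i\hat\psi_j,\qquad B_n(b)=\frac1n\sum_{\ell(i,j)\le b}p_ip_j(\tau_i-\tau)(\tau_j-\tau).$$

**Assumption 3.6 (HAC).** (a) The degrees, $q_i$ and $y_i$ are bounded, $\psi$ satisfies ANI, $\max_i|\hat q_i|=O_P(1)$, and $\|\hat h-h\|_n+\|\hat q-q\|_n=o_P(1)$.

(b) $\lim_{b\to\infty}\limsup_nn^{-1}|\sum_{\ell(i,j)>b}\mathrm{Cov}(\psi_i,\psi_j)|=0$.

**Theorem 2.** Under the assumptions of Theorem 1 and Assumption 3.6,
$$\hat\sigma_n^2(b_n)=\sigma_n^2+B_n(b_n)+o_P(1)$$
whenever $b_n\to\infty$ slowly enough. Assumption 3.6(b) holds in the case of Proposition 2(b) if the $\rho_i$ are bounded and each depends only on shocks within a fixed distance of $i$.

When the $\tau_i$ are equal, $B_n=0$ and Wald intervals are asymptotically exact. The proof is in Appendix A.5.

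## 4 Optimality

### 4.1 Necessity of the spectral Lindeberg condition

Fix networks with uniformly integrable degrees. Call $(u,v)$ *admissible* if $u$ and $v$ are centered functions of $\boldsymbol\nu$ and $\boldsymbol\varepsilon$ respectively, for some independent shocks, and both satisfy ANI and have uniformly integrable squares.

**Theorem 3.** Let $(u,v)$ be admissible with $\liminf n^{-1}\mathrm{tr}(\Sigma_u\Sigma_v)>0$. Assumption 3.4 holds if and only if
$$u'^\top v'\big/\sqrt{\mathrm{tr}(\Sigma_u\Sigma_v)}\xrightarrow{d}\mathcal N(0,1)$$
for every admissible pair $(u',v')$ with the same covariance matrices.

The proof is in Appendix A.6. This theorem concerns abstract residual arrays. The next concerns causal models and all estimators.

### 4.2 The minimax rate

Fix $\alpha,\beta\in(0,1)$, a constant $K$, and connected networks of bounded degree. Let $\mathcal P_n$ consist of the models, each including a value of $\mathbf U$ and a known exposure mapping, that satisfy Assumptions 2.1–2.3 and the following.

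1. The exposure mapping is correct, the $\tau_i$ are equal, and the remainders (1) are uncorrelated.
2. $W_i$ and $Z_i$ are scalar, and $h_i$ and $q_i$ are affine in them with coefficients common to all units. These coefficients, $W_i$, $Z_i$ and $\Delta Y_i(\mathbf d)$ are bounded by $K$.
3. Both $\bar p$ and the least singular value of $n^{-1}\sum_iE[I_{i0}(1,Z_i)^\top(1,W_i)]$ are at least $1/K$.
4. $(I_{i1},I_{i0},Z_i)$ has decay exponent $\alpha$, and $(\bar Y_{i1},\bar Y_{i0},W_i)$ has decay exponent $\beta$, with constant $K$.

Define
$$\delta_n=\begin{cases}n^{-1/2},&\alpha+\beta>1,\\ (\log n/n)^{1/2},&\alpha+\beta=1,\\ n^{-(\alpha+\beta)/2},&\alpha+\beta<1.\end{cases}$$

**Theorem 4.** (a) The estimator based on (2) with $\phi_i=(1,W_i)^\top$ and $\chi_i=(1,Z_i)^\top$ satisfies
$$\lim_{M\to\infty}\limsup_n\sup_{\mathcal P_n}P(|\hat\tau-\tau|>M\delta_n)=0.$$

(b) If $\alpha+\beta=1$, assume also that for each $s$ the network is covered by at most $C_0n/V_n(s)$ sets $N(j,s)$, for a constant $C_0\ge1$. If $K$ is large enough, there is $c>0$ such that
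$$\liminf_n\inf_{\tilde\tau}\sup_{\mathcal P_n}P(|\tilde\tau-\tau|\ge c\delta_n)\ge3/8,$$
where the infimum is over all estimators.

The covering condition holds for cycles and for tori of fixed dimension. On these networks root-$n$ estimation is possible exactly when $\alpha+\beta>1$. The estimator attains the rate without knowing either exponent. The proof is in Appendix A.7.

## 5 Conclusion

The product structure that protects the DID estimator against errors in the bridge functions also protects it against network dependence. For the product part of the score, qualitative ANI and a covariance condition suffice for normality, and that condition cannot be weakened.

Our results concern direct effects on sparse networks. For fully trained GNNs the first-step conditions remain high-level, and we do not give a data-driven HAC bandwidth.

## A Proofs

The letter $C$ denotes a constant that does not depend on $n$. We use three standard facts.

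- (Ky Fan) The maximum of $\mathrm{tr}(\Pi\Sigma)$ over orthogonal projections of rank $j$ is the sum of the $j$ largest eigenvalues of $\Sigma$.
- (von Neumann) For positive semidefinite matrices, the trace of the product is at most the sum of the products of the ordered eigenvalues.
- For independent centered vectors $x$ and $z$,
$$E(x^\top z)^2=\mathrm{tr}(\mathrm{Cov}\,x\ \mathrm{Cov}\,z)\le\|\mathrm{Cov}\,z\|\,E|x|^2.\tag{A.1}$$

### A.1 Proof of Proposition 1

Assumption 2.2(a) gives $E[\Delta Y_i\mid I_{i1}=1]=\tau_i+E[\Delta Y_i\mid I_{i0}=1]$. By (b), $E[h_i\mid I_{id}=1]$ does not depend on $d$. Hence (c) gives $E[y_i\mid I_{id}=1]=d\tau_i$. By (b) again, $E[q_iI_{i0}y_i]=E[q_iI_{i0}]\,E[y_i\mid I_{i0}=1]=0$. So $E[a_iy_i]=p_i\tau_i$, and $\sum_iE\psi_i=\sum_ip_i(\tau_i-t_i)=0$ for both targets.

Write $u_i=(u_{i1},u_{i0})^\top$ and $v_i=(v_{i1},v_{i0})^\top$. Under Assumption 2.3, $u_i$ is a centered function of $\boldsymbol\nu$. Since $I_{id}$ is independent of $\boldsymbol\varepsilon$, we have $Ev_{id}=E[y_i\mid I_{id}=1]-d\tau_i=0$. Finally,
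$$a_iy_i=I_{i1}(v_{i1}+\tau_i)-q_iI_{i0}v_{i0}+a_ir_i=u_i^\top v_i+p_i(v_{i1}-v_{i0})+I_{i1}\tau_i+a_ir_i.\qquad\square$$

### A.2 Proof of Theorem 1

*Step 1: linearization.* We have
$$(\hat\tau-\tau)\sum_iI_{i1}=\sum_i\psi_i+R_n,\qquad R_n=\hat a^\top\hat y-a^\top y.\tag{A.2}$$
Lemma B.2(c) gives $n^{-1}\sum_iI_{i1}=\bar p+o_P(1)$. Under Assumption 3.1(a), $R_n$ is a signed sum of the three listed terms, so $R_n=o_P(\sqrt n)$.

Under Assumption 3.1(b), work on the event $\kappa_n>0$. Let $\Gamma$ be the projection onto $\mathcal H$ along $\mathcal Q^\perp$. Since $\Pi_{\mathcal Q}\Gamma z=\Pi_{\mathcal Q}z$, we have $|\Gamma z|\le|\Pi_{\mathcal Q}z|/\kappa_n$. Equations (2) give
$$\hat y=(I-\Gamma)(y+d_h),\qquad \hat a=(I-\Gamma^\top)(a+d_q).$$
Therefore
$$R_n=a^\top d_h+d_q^\top y+d_q^\top d_h-(a+d_q)^\top\Gamma(y+d_h),$$
and so
$$|R_n|\le2\kappa_n^{-1}(|\Pi_ha|+|d_q|)(|\Pi_qy|+|d_h|).$$

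The projection $\Pi_h$ is a function of $\boldsymbol\varepsilon$ and has rank at most $k+1$. Also $a_i=u_{i1}+u_{i0}$. Ky Fan's principle, conditionally on $\boldsymbol\varepsilon$, gives $E|\Pi_ha|^2\le4\sum_{j\le k+1}\lambda_j$.

Vectors in the range of $\Pi_q$ vanish off $\{i:I_{i0}=1\}$, and on that set $y_i=v_{i0}+r_i$. Hence $\Pi_qy=\Pi_q(v_{i0})_i+\Pi_qr$. As $\Pi_q$ is a function of $\boldsymbol\nu$, the first term has expected squared norm at most $\sum_{j\le k+1}\mu_j$. By Markov's inequality,
$$R_n=O_P(1)\,n\,\omega_u\omega_v/\kappa_n,\tag{A.3}$$
which is $o_P(\sqrt n)$.

It remains to treat $S_n=n^{-1/2}\sum_i\psi_i=n^{-1/2}\{u^\top v+\sum_i(\rho_i-E\rho_i)\}$.

*Step 2: spectral truncation.* Fix $\eta>0$, and choose $M$ with $\limsup_n\mathcal L_n(M)\le\eta^2$. Let $P_u$ and $P_v$ project onto the eigenspaces of $\Sigma_u$ and $\Sigma_v$ with eigenvalues at most $M$. Put $T=P_uP_v$, a nonrandom matrix with $\|T\|\le1$. By independence,
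$$E[(u^\top v)(u^\top Tv)]=\mathrm{tr}(\Sigma_uP_uP_v\Sigma_v)=\mathrm{tr}(\Sigma_u^M\Sigma_v^M)=E(u^\top Tv)^2.$$
Hence $n^{-1}E(u^\top v-u^\top Tv)^2=\mathcal L_n(M)$.

*Step 3: localization, one side at a time.* We have $\|\mathrm{Cov}(Tv)\|\le M$. Lemma B.2(b) gives a centered local array $u^\circ$, a function of $\boldsymbol\nu$, with $\limsup E\|u-u^\circ\|_n^2\le\eta^2/M$. By (A.1),
$$\limsup_nn^{-1}E\{(u-u^\circ)^\top Tv\}^2\le\eta^2.$$

By Lemma B.1, $\|\mathrm{Cov}(T^\top u^\circ)\|\le M'$ for a constant $M'$. Now choose a centered local array $v^\circ$, a function of $\boldsymbol\varepsilon$, with $\limsup E\|v-v^\circ\|_n^2\le\eta^2/M'$. Then
$$\limsup_nn^{-1}E\{u^{\circ\top}T(v-v^\circ)\}^2\le\eta^2.$$

*Step 4: conclusion.* Take $\rho^\circ$ from Assumption 3.5 and center it. Let $F_n=n^{-1/2}(u^{\circ\top}Tv^\circ+\sum_i\rho_i^\circ)$. The four approximations give
$$\limsup_n\{E(S_n-F_n)^2\}^{1/2}\le4\eta.$$
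By Lemma B.3, $EF_n^2$ is bounded, so $\sigma_n$ is bounded. The same lemma gives, for each real $t$,
$$\limsup_n\big|Ee^{\mathrm itS_n}-e^{-t^2\sigma_n^2/2}\big|\le8|t|\eta.$$
Since $\eta$ is arbitrary, $S_n/\sigma_n\to\mathcal N(0,1)$ along every subsequence on which $\sigma_n$ converges, and hence along the full sequence. Combine this with (A.2). $\square$

### A.3 Proof of Proposition 2 and Corollary 1

The traces of $\Sigma_u$ and $\Sigma_v$ are at most $Cn$, so each matrix has at most $Cn/M$ eigenvalues above $M$. By von Neumann's inequality,
$$n\mathcal L_n(M)\le\mathrm{tr}\{(\Sigma_u-\Sigma_u^M)\Sigma_v\}+\mathrm{tr}\{\Sigma_u(\Sigma_v-\Sigma_v^M)\}\le2\sum_{j\le Cn/M}\lambda_j\mu_j.$$
Thus (3) implies Assumption 3.4. Keeping only $j=1$ in (3) gives $\lambda_1\mu_1=o(n)$.

In case (a), (3) follows from Lemma B.2(c) applied to the other side. In case (b), Lemma B.4 gives
$$\frac1n\sum_{j\le\eta n}\lambda_j\mu_j\le\frac Cn\sum_{j\le\eta n}(n/j)^{2-\alpha-\beta}\le C\eta^{\alpha+\beta-1}.$$

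In Corollary 1, $\rho$, $r$, $d_h$ and $d_q$ all vanish. So Assumption 3.5 holds, and $\omega_u\omega_v\le(k+1)\sqrt{\lambda_1\mu_1}/n=o(n^{-1/2})$. Theorem 1 applies. $\square$

### A.4 Proof of Proposition 3

(a) Fix $s_0$ and $L$, and let $\mathcal B=\mathcal B_{s_0,L}$ be as in Lemma B.2. The array $\rho_i^\circ=\rho_i^{(s_0)}\mathbf 1\{i\notin\mathcal B\}$ is local. Put $z_i=\rho_i-\rho_i^\circ$. Conditional expectations on nested sets of shocks commute and contract $L^1$, so $E|z_i-z_i^{(s)}|\le2\vartheta_{n,s}$.

Let $\ell(i,j)=s\ge1$ and $s'=\lfloor(s-1)/2\rfloor$. Then $z_i^{(s')}$ and $z_j^{(s')}$ are independent, so $|\mathrm{Cov}(z_i,z_j)|\le C\vartheta_{n,s'}$. This bound also holds for $s=0$. If $i\notin\mathcal B$, the covariance is in addition at most $CE|z_i|\le C\vartheta_{n,s_0}$, and hence at most $C\vartheta_{n,s_0}^c\vartheta_{n,s'}^{1-c}$. Covariances across components vanish.

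Apply the Cauchy–Schwarz inequality separately to the sums over $i\notin\mathcal B$ and $i\in\mathcal B$. This gives
$$\frac1n\mathrm{Var}\sum_iz_i\le C\big\{\vartheta_{n,s_0}^c+(|\mathcal B|/n)^{1/2}\big\}\sum_sM_n^\partial(s,2)^{1/2}\vartheta_{n,s'}^{1-c}.$$
Choose $s_0$ large and then $L$ large.

(b) Here $\bar Y_{i1}-\bar Y_{i0}$ is nonrandom, so it equals $\tau_i=w_{ii}$. Also
$$r_i=\sum_dI_{id}\sum_jw_{ij}\{D_j-E[D_j\mid I_{id}=1]\}.$$
The variables $a_i$, $I_{id}$ and $\tilde D_i=D_i-ED_i$ depend only on shocks in $N(i,2K_0)$. Call two units *close* if their distance is at most $4K_0$. For fixed $s\ge4K_0$,
$$\rho_i=\rho_i^\circ+a_i\sum_{j:\ell(i,j)>s}w_{ij}\tilde D_j,$$
where $\rho^\circ$ is local.

Suppose $\ell(i,j)>s$ and $\ell(i',j')>s$. All four factors of $E[a_i\tilde D_ja_{i'}\tilde D_{j'}]$ are centered. The expectation therefore vanishes unless each of the four units is close to a unit of the other pair. In that case $(i',j')$ or $(j',i')$ is coordinatewise close to $(i,j)$, which leaves boundedly many choices.

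Using $2|w_{ij}w_{i'j'}|\le w_{ij}^2+w_{i'j'}^2$, we get
$$\mathrm{Var}\sum_i(\rho_i-\rho_i^\circ)\le C\sum_{\ell(i,j)>s}w_{ij}^2,$$
with $C$ independent of $s$. Take $s$ large. $\square$

### A.5 Proof of Theorem 2

Assumption 3.6(a) and Theorem 1 give $\|\hat\psi-\psi\|_n=o_P(1)$. For fixed $b$, the array $z_i=\psi_i\sum_{j\in N(i,b)}\psi_j$ is bounded and satisfies ANI. By Lemma B.2(c),
$$\hat\sigma_n^2(b)=\frac1n\sum_iEz_i+o_P(1)=\sigma_n^2+B_n(b)-\frac1n\sum_{\ell(i,j)>b}\mathrm{Cov}(\psi_i,\psi_j)+o_P(1).$$
Assumption 3.6(b) and a diagonal argument prove the first claim.

For the second claim, use the Hoeffding decomposition $x_i=\sum_Sx_{i,S}$. This is an orthogonal sum over sets $S$ of shocks, and conditioning on a set of shocks keeps exactly the terms with $S$ inside it. For scalar arrays define the seminorm
$$\|x\|_*^2=\frac1n\sum_{S\ne\emptyset}\Big(\sum_i\|x_{i,S}\|_{L^2}\Big)^2.$$
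By Cauchy–Schwarz, $n^{-1}\sum_{i,j}|\mathrm{Cov}(x_i,z_j)|\le\|x\|_*\|z\|_*$.

Attach an independent random sign to each shock. Form $\tilde u$ by replacing each component $u_{id,S}$ with $\|u_{id,S}\|_{L^2}$ times the product of the signs in $S$, and form $\tilde v$ likewise. These arrays have the same decay exponents and constants $K_u,K_v$ as $u$ and $v$. The Hoeffding components of $u_{id}v_{id}$ are products of those of the factors. Hence Lemma B.4 and von Neumann's inequality give
$$\|(u_i^\top v_i)_i\|_*^2\le n^{-1}E(\tilde u^\top\tilde v)^2\le CK_uK_v.\tag{A.4}$$

Choose $\alpha'<\alpha$ and $\beta'<\beta$ with $\alpha'+\beta'>1$. The array $u^{(s)}$ has exponent $\alpha$ with constant $K_u$. The array $u-u^{(s)}$ has exponent $\alpha'$ with constant $K_uV_n(s)^{\alpha'-\alpha}$. The analogous statements hold for $v$, and $V_n(s)\ge\min(s+1,n)$.

Put $\psi_i^s=u_i^{(s)\top}v_i^{(s)}+\rho_i$. By (A.4), $\lim_s\limsup_n\|\psi-\psi^s\|_*=0$. The seminorms of $\psi$ and $\psi^s$ are bounded, by (A.4) and because each nonempty $S$ occurs in boundedly many $\rho_i$. For large $s$, $\mathrm{Cov}(\psi_i^s,\psi_j^s)=0$ when $\ell(i,j)>2s$. So for $b\ge2s$,
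$$\frac1n\sum_{\ell(i,j)>b}|\mathrm{Cov}(\psi_i,\psi_j)|\le\|\psi-\psi^s\|_*\,(\|\psi\|_*+\|\psi^s\|_*).\qquad\square$$

### A.6 Proof of Theorem 3

Sufficiency is Steps 2–4 of Appendix A.2 with $\rho=0$.

Suppose Assumption 3.4 fails, and put $\varsigma_n^2=n^{-1}\mathrm{tr}(\Sigma_u\Sigma_v)$. We claim that there are $c>0$, a subsequence, and $M_n\to\infty$ along it, with
$$\mathrm{tr}(\Sigma_u^{M_n}\Sigma_v^{M_n})\le(1-c)\,n\varsigma_n^2.\tag{A.5}$$
If $\varsigma_n$ is bounded, this follows by a diagonal choice, since $\mathcal L_n(M)$ is nonincreasing in $M$. Otherwise, pass to a subsequence with $\varsigma_n\to\infty$ and take $M_n=\varsigma_n$. The left side is then at most $M_n\mathrm{tr}\,\Sigma_v=O(n\varsigma_n)$.

Along the subsequence, let $P_u$ and $P_v$ be the projections of Step 2 at level $M_n$. Add independent variables $\zeta$ to $\nu_1$ and $\zeta'$ to $\varepsilon_1$. Each equals $\sqrt n$ with probability $1/n$ and is zero otherwise. Set
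$$u'=P_uu+\zeta(I-P_u)u,\qquad v'=P_vv+\zeta'(I-P_v)v.$$
Off the subsequence, keep $(u,v)$.

Since $E\zeta^2=1$ and $P_u\Sigma_u(I-P_u)=0$, the vector $u'$ is centered with covariance $\Sigma_u$. The rank of $I-P_u$ is $o(n)$, so Lemma B.2(c) gives
$$E\|u'-u\|_n^2\le2n^{-1}\mathrm{tr}\{(I-P_u)\Sigma_u\}\to0.$$
Thus $u'$ inherits ANI and uniform integrability of squares. The same holds for $v'$.

With probability tending to one, $u'^\top v'=(P_uu)^\top P_vv$. By (A.5), the right side divided by $\sqrt n\,\varsigma_n$ has second moment at most $1-c$. By Fatou's lemma it cannot converge in law to $\mathcal N(0,1)$. $\square$

### A.7 Proof of Theorem 4

Put $\gamma=\alpha+\beta$.

**(a)** Conditional expectation is the best $L^2$ approximation, so Lipschitz functions of bounded arrays inherit their decay exponents. By Lemma B.4, $n^{-1}\sum_iI_{i1}$ and the entries of $n^{-1}\sum_iI_{i0}\chi_i\phi_i^\top$ have variance at most $Cn^{-\min(\alpha,\beta)}$. The least singular value of that matrix, divided by $1+K^2$, is a lower bound for $\kappa_n$. So $\kappa_n$ and $n^{-1}\sum_iI_{i1}$ are bounded away from zero with probability tending to one, uniformly over $\mathcal P_n$.

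Lemma B.4 also gives
$$E(u^\top v)^2\le\sum_j\lambda_j\mu_j\le C\sum_{j\le2n}(n/j)^{2-\gamma}\le Cn^2\delta_n^2.$$
Moreover $E(\sum_i\rho_i)^2\le Cn$. By (A.3), $R_n=O_P(\sqrt{\lambda_1\mu_1})=O_P(n^{1-\gamma/2})=O_P(n\delta_n)$. All constants are uniform over $\mathcal P_n$, so (A.2) proves (a).

**(b)** *Step 1: scales.* We choose a set $\mathcal M$ of scales and, for each $m\in\mathcal M$, a map $j_m$ from units to units. The map takes at most $C_0n/m$ values, with $C_0=1$ when $\gamma\ne1$, and satisfies
$$\ell(i,j_m(i))>s\ \Longrightarrow\ m\ge V_n(s).\tag{A.6}$$

- If $\gamma>1$, take $\mathcal M=\{1\}$ and $j_1(i)=i$.
- If $\gamma<1$, take $\mathcal M=\{n\}$ and $j_n(i)=1$.
- If $\gamma=1$, let $\mathcal M$ be the powers of two in $[1,n]$. For each $m$, use the assumed covering at the least radius $s$ with $V_n(s)\ge m$, and map each unit to the center of a set containing it.

In every case $\Lambda:=\sum_{m\in\mathcal M}m^{1-\gamma}$ satisfies $\Lambda\asymp n\delta_n^2$ and $\Lambda\le n$.

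*Step 2: the models.* Let $U_i=(H_i,(H_{im})_{m\in\mathcal M})$ be a vector of signs. Let $\nu_j$ contain independent random signs $\xi_{jm}$. Let $\varepsilon_j$ contain independent variables $\xi'_{jm}$ with density $\cos^2(\pi x/2)$ on $[-1,1]$. Each shock also contains two independent uniform variables. Define
$$e_i=c_0\sum_mm^{-\alpha/2}H_{im}\,\xi_{j_m(i),m},\qquad e_i'=c_0\sum_mm^{-\beta/2}H_{im}\,\xi'_{j_m(i),m},$$
where $c_0=c_0(\alpha,\beta)>0$ is small enough that $|e_i|,|e_i'|\le1/4$.

For $|t|\le1/2$, let $\mathsf L(t)$ be the law with density $(1+tx)/2$ on $[-1,1]$. Its mean is $t/3$, and its quantile function is 1-Lipschitz in $t$. With $d^*=2d-1$, put
$$\varphi_d(H,w)=\frac{4H(1+d^*w/8)}{(1+d^*H/2)(1+wH/4)},\qquad\text{so that }|\varphi_d|\le12.$$
Take $G$ constant, $Y_{i0}=0$, and no covariates. For $0\le\theta\le1/48$, generate
$$D_i\sim\mathrm{Bernoulli}\big(\tfrac12+\tfrac{H_i}4\big),\qquad Z_i\sim\mathsf L\big(\tfrac{H_i}4+e_i\big),$$
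$$W_i\sim\mathsf L\big(\tfrac{H_i}4\big),\qquad Y_{i1}(d)\sim\mathsf L\big(e_i'+\theta\varphi_d(H_i,W_i)\big),$$
where $d$ is the unit's own treatment. The first line uses quantile transforms of the two uniforms in $\nu_i$, and the second uses those in $\varepsilon_i$.

*Step 3: membership in $\mathcal P_n$.* Given $\mathbf U$, we have $EZ_i=EW_i=H_i/12$ and
$$EY_{i1}(d)=\frac{4\theta}3\cdot\frac{H_i}{1+d^*H_i/2}=\frac{16\theta}9\Big(H_i-\frac{d^*}2\Big).$$
So $\tau_i=-16\theta/9$ for every $i$. Also $Z_i\perp D_i$ and $p_i/(1-p_i)=5/3+4H_i/3$. Assumptions 2.1–2.3 therefore hold with
$$h_i=\tfrac{16\theta}9\big(12W_i+\tfrac12\big),\qquad q_i=\tfrac53+16Z_i.$$
Given all the $\xi'_{jm}$, the remainders $\rho_i=p_i\{Y_{i1}(1)-Y_{i1}(0)-\tau_i\}$ are independent and centered. They are therefore uncorrelated.

Delete from $e_i$ and $e_i'$ the terms with $\ell(i,j_m(i))>s$. By (A.6), this changes $Z_i$ by at most $CV_n(s)^{-\alpha/2}$ and $Y_{i1}(d)$ by at most $CV_n(s)^{-\beta/2}$. This gives condition 4.

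The matrix in condition 3 is $n^{-1}\sum_i(1-p_i)(1,H_i/12)^\top(1,H_i/12)$. Its least eigenvalue is bounded below if each sign occurs among at least a quarter of the $H_i$. For such $\mathbf U$ and large $K$, the model lies in $\mathcal P_n$.

*Step 4: the observed law.* Draw all signs in $\mathbf U$ independently and uniformly, and let $\mathbb P_\theta$ be the resulting law of the data. Given $(\xi,\xi')$, the units are independent. Given also $U_i$, the density of $(D_i,Z_i,W_i,Y_{i1})$ at $(d,z,w,y)$, relative to the uniform law, is
$$\big(1+\tfrac{zH_i}4+ze_i\big)\Big\{\big(1+\tfrac{d^*H_i}2\big)\big(1+\tfrac{wH_i}4\big)(1+ye_i')+4\theta yH_i\big(1+\tfrac{d^*w}8\big)\Big\}.$$
Averaging over $U_i$ yields
$$f_0(d,z,w)+\Big(\theta+c_0^2\sum_mm^{-\gamma/2}\zeta_{j_m(i),m}\Big)\,zy\,\big(1+\tfrac{d^*w}8\big).\tag{A.7}$$
Here $f_0$ is a fixed function, and the $\zeta_{jm}=\xi_{jm}\xi'_{jm}$ are independent with density $\cos^2(\pi x/2)$ on $[-1,1]$.

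*Step 5: two-point bound.* In (A.7), moving from $0$ to $\theta$ is the same as adding $b_m=\theta m^{1-\gamma/2}/(c_0^2\Lambda)$ to each $\zeta_{jm}$ that appears. The square root of the density of $\zeta_{jm}$ is absolutely continuous, and its derivative has squared $L^2$ norm $\pi^2/4$. A shift by $b$ thus has squared Hellinger distance $\int(\sqrt p-\sqrt{p'})^2$ at most $\pi^2b^2/4$.

Squared Hellinger distance is subadditive over independent coordinates and bounds squared total variation. Hence
$$\mathrm{TV}(\mathbb P_0,\mathbb P_\theta)^2\le\frac{\pi^2}4\sum_m\frac{C_0n}mb_m^2=\frac{\pi^2C_0}{4c_0^4}\cdot\frac{n\theta^2}\Lambda.$$
Take $\theta=c_1\sqrt{\Lambda/n}\asymp\delta_n$, with $c_1\le1/48$ small enough that the total variation is at most $1/4$. Under one of the two laws, any estimator then errs by at least $8\theta/9$ with probability at least $3/8$. The values of $\mathbf U$ excluded in Step 3 have probability tending to zero, which proves (b). $\square$

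## B Lemmas

The first bound below is a form of the variance drop inequality (Madiman and Barron, 2007). Lemma B.2(a) is close to the tightness criterion of Benjamini et al. (2015). We include proofs of both.

**Lemma B.1.** Let $x_\iota$ be centered real variables, each a function of the shocks of a set of units $S_\iota$. Suppose each unit lies in at most $m$ of these sets. Then $\|\mathrm{Cov}\,x\|\le m\max_\iota Ex_\iota^2$. If also $|x_\iota|\le m$ and $|S_\iota|\le m$, then $E(c^\top x)^4\le C_m|c|^4$ for every nonrandom vector $c$.

*Proof.* Reveal the shocks unit by unit, and let $\partial_j$ be the $j$th martingale increment. Since $\partial_jx_\iota=0$ for $j\notin S_\iota$,
$$(\partial_jc^\top x)^2\le m\sum_\iota c_\iota^2(\partial_jx_\iota)^2.$$
Summing over $j$ and taking expectations proves the first claim. Under the additional conditions, $\sum_j(\partial_jc^\top x)^2\le4m^4|c|^2$ almost surely. Burkholder's inequality, $E(\sum_j\partial_j)^4\le CE(\sum_j\partial_j^2)^2$, proves the second. $\square$

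**Lemma B.2.** Let the degrees be uniformly integrable. Let $\mathcal B_{s,L}$ be the set of units within distance $s$ of a unit of degree above $L$. Let $x$ satisfy ANI, with $(|x_i|^2)$ uniformly integrable.

(a) For each $s$, $\lim_{L\to\infty}\limsup_n|\mathcal B_{s,L}|/n=0$. A bounded array that vanishes on $\mathcal B_{s,L}$, and whose $i$th entry depends only on shocks in $N(i,s)$, is local.

(b) If $x$ is centered, then for each $\eta>0$ there is a centered local $x^\circ$ with $\limsup E\|x-x^\circ\|_n^2\le\eta$. If $x$ depends only on $\boldsymbol\nu$, or only on $\boldsymbol\varepsilon$, so does $x^\circ$.

(c) The ordered eigenvalues $l_j$ of $\mathrm{Cov}\,x$ satisfy $\lim_{\eta\downarrow0}\limsup_nn^{-1}\sum_{j\le\eta n}l_j=0$. In particular, $n^{-1}\sum_i(x_i-Ex_i)\to0$ in $L^2$.

*Proof.* (a) For every $L'$,
$$|\mathcal B_{s+1,L}|\le(1+L')|\mathcal B_{s,L}|+\sum_i\deg(i)\mathbf 1\{\deg(i)>L'\}.$$
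The first claim holds for $s=0$ by Markov's inequality and follows for all $s$ by induction. If $i\notin\mathcal B_{s,L}$, every path of length at most $s$ from $i$ uses only units of degree at most $L$. Paths of this kind join any given unit to at most $(L+1)^s$ units. This bounds both $|N(i,s)|$ and the number of such $i$ whose neighborhood contains a given unit.

(b) Let $x_i^\circ=(x_i\mathbf 1\{|x_i|\le L\})^{(s)}$ for $i\notin\mathcal B_{s,L}$, and $x_i^\circ=0$ otherwise. In the norm $(E\|\cdot\|_n^2)^{1/2}$, the error is at most the sum of the norms of $x-x^{(s)}$, $(x_i\mathbf 1\{|x_i|>L\})_i$ and $(x_i\mathbf 1\{i\in\mathcal B_{s,L}\})_i$. The first is small for large $s$. The other two are then small for large $L$, by uniform integrability and (a). Centering $x^\circ$ does not increase the error.

(c) Center $x$ and take $x^\circ$ from (b). For a nonrandom projection $\Pi$ of rank at most $\eta n$,
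$$(E\|\Pi x\|_n^2)^{1/2}\le(E\|x-x^\circ\|_n^2)^{1/2}+(\eta\,\|\mathrm{Cov}\,x^\circ\|)^{1/2}.$$
The last operator norm is bounded by Lemma B.1. Let $n\to\infty$ and $\eta\downarrow0$, and then let the error in (b) tend to zero. Ky Fan's principle gives the first claim. It implies $l_1=o(n)$, which gives the second. $\square$

**Lemma B.3.** Let $u$, $v$ and $\rho$ be centered local arrays, with $u$ a function of $\boldsymbol\nu$ and $v$ a function of $\boldsymbol\varepsilon$. Let $T$ be any nonrandom matrix with $\|T\|\le1$, and put $F_n=n^{-1/2}(u^\top Tv+\sum_i\rho_i)$. Then $EF_n^2=O(1)$ and, for each real $t$,
$$Ee^{\mathrm itF_n}-\exp(-t^2EF_n^2/2)\to0.$$

*Proof.* Reveal $\varepsilon_1,\dots,\varepsilon_n,\nu_1,\dots,\nu_n$ in this order, with martingale increments $\partial_1,\dots,\partial_{2n}$. The vector of increments of $\sqrt nF_n$ is
$$x=\Omega Tv+z,\qquad \Omega_{l\iota}=\partial_lu_\iota,\quad z_l=\sum_i\partial_l\rho_i,$$
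where $\iota$ runs over the $2n$ coordinates of $u$. Locality has three consequences.

- $\Omega$ is a function of $\boldsymbol\nu$ with bounded entries. Its nonzero entries lie in fixed positions, boundedly many in each row and column. Thus $\|\Omega\|\le C$.
- The $z_l$ are bounded.
- Each shock enters boundedly many entries of $\Omega$, $v$ and $z$, and each entry depends on boundedly many shocks.

The rows of $T$ have norm at most one, so Lemma B.1 gives $E(Tv)_\iota^4\le C$. Hence $Ex_l^4\le C$. It follows that $EF_n^2=n^{-1}E|x|^2\le C$ and $n^{-1}E\max_lx_l^2\le Cn^{-1/2}$.

We now show that $\mathrm{Var}|x|^2\le Cn$. The Efron–Stein inequality bounds this variance by the sum, over all shocks, of $\frac12E(|x'|^2-|x|^2)^2$, where $x'$ is obtained by resampling that shock. Resampling $\nu_j$ changes only boundedly many fixed coordinates of $x$, so it contributes at most $C$.

Resampling $\varepsilon_j$ leaves $\Omega$ unchanged, so $x'-x=\Omega T(v'-v)+(z'-z)$. This vector has bounded norm. Let $J_j$ and $J_j'$ index the entries of $v$ and $z$ that involve $\varepsilon_j$. Expanding $|x'|^2-|x|^2=2x^\top(x'-x)+|x'-x|^2$ gives
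$$(|x'|^2-|x|^2)^2\le C\Big\{1+\sum_{\iota\in J_j}(T^\top\Omega^\top x)_\iota^2+\sum_{l\in J_j'}x_l^2\Big\}.$$
The sum over $j$ is at most $C(n+|x|^2)$, whose expectation is $O(n)$. Therefore $n^{-1}|x|^2-EF_n^2\to0$ in $L^2$.

We use the following form of the theorem of McLeish (1974). If a martingale difference array satisfies $E\max_lX_{nl}^2\to0$ and $\sum_lX_{nl}^2\to c$ in probability for a constant $c$, then $\sum_lX_{nl}\to\mathcal N(0,c)$ in law. Applying it to $x_l/\sqrt n$ along every subsequence on which $EF_n^2$ converges proves the lemma. $\square$

**Lemma B.4.** Let the network be connected with degrees at most $\bar d$. Let $x$ have at most three coordinates per unit, and decay exponent $\alpha\in(0,1)$ with constant $K$. Then the $j$th eigenvalue of $\mathrm{Cov}\,x$ satisfies
$$l_j\le C_{\alpha,\bar d}\,K\,(n/j)^{1-\alpha}.$$

*Proof.* We may assume that $x$ is centered and, by monotonicity, that $j\le n$. Put $k^*=\lfloor\log_2(n/j)\rfloor$. For $k\le k^*$, let $s_k$ be the least radius with $V_n(s_k)\ge2^k$. Then $V_n(s_k)\le(\bar d+1)2^k$.

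Set $z^0=x^{(0)}$ and $z^k=x^{(s_k)}-x^{(s_{k-1})}$ for $k\ge1$. Each coordinate of $z^k$ has variance at most $2K2^{-k\alpha}$, and each unit's shocks enter at most $3V_n(s_k)$ coordinates. Lemma B.1 gives $\|\mathrm{Cov}\,z^k\|\le CK2^{k(1-\alpha)}$. Also $E|x-x^{(s_{k^*})}|^2\le nK2^{-k^*\alpha}$.

Let $\Pi$ project onto the top $j$ eigenvectors of $\mathrm{Cov}\,x$. By the triangle inequality,
$$(jl_j)^{1/2}\le(E|\Pi x|^2)^{1/2}\le C\sqrt{Kj}\sum_{k\le k^*}2^{k(1-\alpha)/2}+\sqrt{nK}\,2^{-k^*\alpha/2}\le C\sqrt{Kj}\,(n/j)^{(1-\alpha)/2}.\qquad\square$$

## References

Barrios, T., Diamond, R., Imbens, G. W. and Kolesár, M. (2012). Clustering, spatial correlations, and randomization inference. *J. Amer. Statist. Assoc.* 107, 578–591.

Benjamini, I., Lyons, R. and Schramm, O. (2015). Unimodular random trees. *Ergodic Theory Dynam. Systems* 35, 359–373.

Chetverikov, D., Hahn, J., Liao, Z. and Santos, A. (2023). Standard errors when a regressor is randomly assigned. arXiv:2303.10306.

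Cui, Y., Pu, H., Shi, X., Miao, W. and Tchetgen Tchetgen, E. (2024). Semiparametric proximal causal inference. *J. Amer. Statist. Assoc.* 119, 1348–1359.

Egami, N. and Tchetgen Tchetgen, E. J. (2024). Identification and estimation of causal peer effects using double negative controls for unmeasured network confounding. *J. R. Stat. Soc. B* 86, 487–511.

Giraitis, L. and Surgailis, D. (1990). A central limit theorem for quadratic forms in strongly dependent linear variables and its application to asymptotical normality of Whittle's estimate. *Probab. Theory Related Fields* 86, 87–104.

Kojevnikov, D., Marmer, V. and Song, K. (2021). Limit theorems for network dependent random variables. *J. Econometrics* 222, 882–908.

Leung, M. P. (2022). Causal inference under approximate neighborhood interference. *Econometrica* 90, 267–293.

Leung, M. P. and Loupos, P. (2022). Graph neural networks for causal inference under network confounding. arXiv:2211.07823.

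Madiman, M. and Barron, A. (2007). Generalized entropy power inequalities and monotonicity properties of information. *IEEE Trans. Inform. Theory* 53, 2317–2329.

McLeish, D. L. (1974). Dependent central limit theorems and invariance principles. *Ann. Probab.* 2, 620–628.

Miao, W., Geng, Z. and Tchetgen Tchetgen, E. J. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika* 105, 987–993.

Peligrad, M. and Wu, W. B. (2010). Central limit theorem for Fourier transforms of stationary processes. *Ann. Probab.* 38, 2009–2022.

Robinson, P. M. and Hidalgo, F. J. (1997). Time series regression with long-range dependence. *Ann. Statist.* 25, 77–104.

Sato, A. and Sugasawa, S. (2026). Difference-in-differences under local dependence on networks. arXiv:2602.01631.

Sävje, F. (2024). Causal inference with misspecified exposure mappings: separating definitions and assumptions. *Biometrika* 111, 1–15.

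*Two Routes to Validity: Nonstandard Standard Errors Are More Robust Than We Think* (2026). arXiv:2612.17969.

Yap, L. (2026). Variance estimation with dependence and heterogeneous means. arXiv:2603.11497.

Zhang, Z., Ding, P., Zhou, W. and Wang, H. (2024). With random regressors, least squares inference is robust to correlated errors with unknown correlation structure. arXiv:2410.05567.

Zhang, Z., Fu, L. and Wang, D. (2026). Difference-in-differences using double negative controls and graph neural networks for unmeasured network confounding. arXiv:2601.00603.
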